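# DIMENSION-INDEPENDENT GLOBAL CONVERGENCE RATES OF THE FACTORIZED BFGS METHOD FOR UNIFORMLY CONVEX REGULARIZED LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorized BFGS method of Takahashi and Yabe adds a secant correction to the Jacobian of a nonlinear least squares problem. We study smooth, uniformly convex problems whose Jacobian has a constant left inverse, as is the case when there is a Tikhonov term. We prove that the unsized method, with zero initial correction, the usual secant vector and an Armijo or Wolfe line search, is well defined and converges linearly from any starting point. The constants do not depend on the number of variables or residuals. The convergence is q-superlinear, also in Hilbert space, if the second order part of the Hessian at the solution is compact. If the singular values of this part are $O(i^{-\gamma})$, then $k$ iterations reduce the error by a factor $C^k(k!)^{-\gamma}$. Apart from the value of $C$, no deterministic method based on residuals and Jacobians has a better bound in Hilbert space. For problems without regularization, a suitable initial correction can replace the left inverse condition.

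## 1. Introduction

Let $f:\mathcal X\to\mathcal Y$ be a twice continuously differentiable map between real Hilbert spaces, for example $\mathbb R^n$ and $\mathbb R^m$. Our subject is the problem

$$\text{minimize } F(x)=\tfrac12\|f(x)\|^2,\qquad x\in\mathcal X. \tag{1.1}$$

If $J$ denotes the Jacobian of $f$, then

$$\nabla F(x)=J(x)^Tf(x),\qquad \nabla^2F(x)=J(x)^TJ(x)+S(x), \tag{1.2}$$

where $S(x)$ contains the second derivatives of $f$. The Gauss-Newton method discards $S$. Its convergence is in general at best linear unless $S$ vanishes at the minimum point $x^*$.

Structured quasi-Newton methods keep $J^TJ$ and estimate $S$ by secant updates [1, 2, 6, 7, 11]. The resulting matrix may be indefinite. Takahashi and Yabe [19] therefore proposed the form $(L_k+J_k)^T(L_k+J_k)$, with a rectangular correction $L_k$ that receives a rank one update. They hoped that this would lead to a global convergence theorem, and they proved local q-superlinear convergence when the initial matrix is close to $\nabla^2F(x^*)$. Local results for larger families of updates are given in [21, 22]. Global convergence has been proved for a regularized variant by Zhou and Zhang [24], for a hybrid structured method by Zhou and Chen [23], and for a cautious structured limited memory method in Hilbert space [14]. We know of no published global theorem for the original BFGS-type update.

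For the ordinary BFGS method, global convergence on convex functions follows from Powell's trace and determinant argument [16], as refined by Byrd and Nocedal [4]. Explicit superlinear rates are known locally [17] and globally [12], with constants that in general grow with the dimension. In Hilbert space, the local superlinear theory requires the initial operator to differ from $\nabla^2F(x^*)$ by a compact operator [10, 18]. These arguments do not carry over to the factorized method. Replacing $J_k$ by $J_{k+1}$ can destroy the determinant, and this change need not have low rank or be compact.

The present paper rests on the following observation. The factorized update multiplies $L_k+J_{k+1}$ from the right, and the rows belonging to linear residuals are not affected when the Jacobian changes. These rows therefore satisfy Powell's determinant identity exactly, although the whole matrix does not. A Tikhonov term of any positive weight supplies enough such rows.

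For uniformly convex problems of this kind, under standard Lipschitz conditions, we prove global linear convergence of the unsized BFGS-type method with $L_1=0$. We then prove the following bound. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $S(x^*)$. For every $\tau\in(0,1]$, the number of iterations in the whole run that fail to reduce the error by the factor $\tau$ is at most

$$C\sum_i\log^+\frac{C\sigma_i}{\tau}+C\log^2\frac2\tau, \tag{1.3}$$

where $C$ does not depend on the dimensions. For polynomially decaying $\sigma_i$, this gives the kind of rate known for conjugate gradients on linear problems [20], now for a nonlinear problem and an arbitrary starting point.

Section 2 describes the algorithm. Section 3 proves global convergence. Section 4 proves (1.3) and also treats nonconvex problems, for which we use two safeguards. Section 5 shows that the rate is optimal for polynomial decay, and that the ordinary BFGS method does not attain it.

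Throughout, $T^T$ is the adjoint of $T$, $u^Tv$ is the inner product, $\|\cdot\|$ is the vector or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We put $\log^+t=\max(0,\log t)$ and

$$\sigma_i(T)=\inf\{\|T-R\|:\operatorname{rank}R<i\}.$$

These numbers tend to zero exactly when $T$ is compact, and they are then its singular values. Determinants are taken only of operators $I+T$ with $T$ of finite rank. They are multiplicative and satisfy $|\det(I+T)|\le\prod_i(1+\sigma_i(T))$.

## 2. The Factorized BFGS Method

### 2.1 The algorithm

Write $f_k,J_k,F_k,g_k$ for the values of $f,J,F,\nabla F$ at $x_k$, and put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Define

$$M_k=L_k+J_k,\qquad E_k=J_{k+1}-J_k,\qquad M_k^\#=M_k+E_k,$$

and let $B_k=M_k^TM_k$ and $B_k^\#=(M_k^\#)^TM_k^\#$. Given a secant vector $z_k$ with $s_k^Tz_k>0$, set

$$u_k=\frac{M_k^\#s_k}{\|M_k^\#s_k\|},\qquad p_k=\frac{z_k}{(s_k^Tz_k)^{1/2}},\qquad q_k=(M_k^\#)^Tu_k .$$

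The BFGS-type update [19, (3.9)] is

$$L_{k+1}=L_k+u_k(p_k-q_k)^T. \tag{2.1}$$

It gives

$$M_{k+1}=(I-u_ku_k^T)M_k^\#+u_kp_k^T,\qquad B_{k+1}=B_k^\#-q_kq_k^T+p_kp_k^T, \tag{2.2}$$

so $B_{k+1}$ is the BFGS update of $B_k^\#$. Two secant vectors are used in [19], namely $y_k$ and

$$\tilde z_k=J_{k+1}^TJ_{k+1}s_k+E_k^Tf_{k+1}.$$

Convexity of $F$ does not ensure that $s_k^T\tilde z_k>0$. We therefore give the second vector a safeguard of the kind used in [1], and consider the following choices:

(Z1) $z_k=y_k$;

(Z2) $z_k=\tilde z_k$ if $s_k^T\tilde z_k\ge c_3s_k^Ty_k$, and $z_k=y_k$ otherwise, where $0<c_3<1$.

Let $0<c_1<1/2$, $c_1<c_2<1$ and $c_0\ge0$. We allow two line searches along a descent direction $d_k$.

(LS1) $\alpha_k$ is the first of the numbers $1,\frac12,\frac14,\dots$ that satisfies

$$F(x_k+\alpha d_k)\le F_k+c_1\alpha g_k^Td_k-c_0\|\alpha d_k\|^3. \tag{2.3}$$

The case $c_0=0$ is the Armijo rule used in [19]. A positive $c_0$ is needed only in Theorem 9.

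(LS2) $\alpha_k$ satisfies the Wolfe conditions, that is, (2.3) with $c_0=0$ and $\nabla F(x_k+\alpha d_k)^Td_k\ge c_2g_k^Td_k$. The value $\alpha_k=1$ is taken whenever it satisfies them.

**(FACNLS Algorithm)** Choose a point $x_1$ and a bounded operator $L_1$. For $k=1,2,\dots$:

Step 1. If $g_k=0$, stop. Otherwise solve $B_kd_k=-g_k$.

Step 2. Find $\alpha_k$ by (LS1) or (LS2), and set $x_{k+1}=x_k+\alpha_kd_k$.

Step 3. Form $z_k$, and compute $L_{k+1}$ from (2.1).

If the algorithm stops, the estimates below hold with the same proofs for the indices that occur. We therefore assume that $g_k\ne0$ for all $k$.

### 2.2 Assumptions

Let $\Omega=\{x:F(x)\le F_1\}$ and $A(x)=J(x)+L_1$.

(A1) There are positive constants $a,\ell,\Lambda$ such that, for all $x,x'\in\Omega$,

$$\|J(x)\|\le a,\quad \|A(x)\|\le a,\quad \|J(x)-J(x')\|\le\ell\|x-x'\|,\quad \|\nabla F(x)-\nabla F(x')\|\le\Lambda\|x-x'\|.$$

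(A2) There is a linear operator $W:\mathcal Y\to\mathcal X$ with $\|W\|\le w$ such that $WA(x)=I$ for all $x\in\Omega$.

(A3) $\Omega$ is convex, and $\nabla^2F(x)\succeq\mu I$ on $\Omega$ for some $\mu>0$.

Assumption (A2) covers the following two situations.

(i) *Regularized problems.* Let $f(x)=(h(x),\,\delta(x-x_b))$ with $\delta>0$, and let $L_1=0$. Then (A2) holds with $W=(0,\ \delta^{-1}I)$, whatever the map $h$ is. Any left invertible operator may replace $\delta I$.

(ii) *Arbitrary problems.* Replace $f$ by $(f,0)\in\mathcal Y\times\mathcal X$, which leaves $F$ unchanged, and take $L_1v=(0,\delta v)$. Then (A2) holds with the same $W$. The initial matrix is $B_1=J_1^TJ_1+\delta^2I$, and the algorithm makes no further use of $\delta$.

Without (A2), the factorized form does not even guarantee a nonsingular matrix. Take $f(\xi,\zeta)=(\xi,\,1+\zeta^2)$, for which $F$ is uniformly convex. Start from $x_1=(1/2,\,1/\sqrt3)$ with $L_1=0$, and use (LS1) with $c_1=0.1$ and $c_0=0$. Then $d_1=(-1/2,\,-2/\sqrt3)$, $\alpha_1=1/2$ and $x_2=(1/4,\,0)$. Since $M_1^\#=\operatorname{diag}(1,0)$, formula (2.2) gives $B_2=p_1p_1^T$. This matrix is singular, although $g_2\neq0$.

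From now on $C$ and $c$ denote positive constants, and $r$ denotes a constant in $(0,1)$. They depend only on the constants in the hypotheses in force, on an upper bound for $F_1$, and on the parameters of the algorithm. The same applies to the constants implied by $O(\cdot)$. In particular, none of them depends on $k$ or on the dimensions of $\mathcal X$ and $\mathcal Y$.

## 3. Global Convergence of FACNLS Algorithm

Put $A_k=A(x_k)$ and $N_k=L_k-L_1$. Then $M_k=A_k+N_k$ and $\operatorname{rank}N_k\le k-1$. Define

$$V_k=I+\frac{s_k(p_k-q_k)^T}{\|M_k^\#s_k\|},\qquad \Pi_1=I,\qquad \Pi_{k+1}=\Pi_kV_k .$$

The operator $V_k$ is the factor in the product form of the BFGS update [3]. All our convergence results depend on the next lemma.

**Lemma 1.** *Suppose that (A2) holds and that $s_k^Tz_k>0$ at each iteration. Then the algorithm is well defined, each $B_k$ has a bounded inverse, and*

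$$M_{k+1}=M_k^\#V_k,\qquad WM_k=WM_k^\#=\Pi_k=I+WN_k, \tag{3.1}$$

$$\det\Pi_{k+1}=\prod_{j=1}^k\frac{(s_j^Tz_j)^{1/2}}{\|M_j^\#s_j\|}, \tag{3.2}$$

$$\|N_{k+1}\|_F^2+\sum_{j=1}^k\|q_j-A_{j+1}^Tu_j\|^2=\sum_{j=1}^k\|p_j-A_{j+1}^Tu_j\|^2. \tag{3.3}$$

**Proof.** Suppose that $x_k\in\Omega$ and that $WM_k=\Pi_k$ is invertible. This is true for $k=1$. Then $M_k$ is bounded below, so $B_k$ has a bounded inverse and $d_k$ is a descent direction. Since $F\ge0$, the line search succeeds, and $x_{k+1}\in\Omega$.

By (A2) we have $WE_k=0$, and hence $WM_k^\#=\Pi_k$. In particular $M_k^\#s_k\ne0$, so (2.1) is defined and gives $M_{k+1}=M_k^\#V_k$. It follows that $WM_{k+1}=\Pi_{k+1}$. Since $p_k^Ts_k=(s_k^Tz_k)^{1/2}$ and $q_k^Ts_k=\|M_k^\#s_k\|$,

$$\det V_k=(s_k^Tz_k)^{1/2}/\|M_k^\#s_k\|>0 .$$

Thus $\Pi_{k+1}$ is invertible, and (3.1) and (3.2) follow by induction.

Finally, $q_k=N_k^Tu_k+A_{k+1}^Tu_k$, so that

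$$N_{k+1}=(I-u_ku_k^T)N_k+u_k(p_k-A_{k+1}^Tu_k)^T .$$

The two terms have orthogonal ranges. Therefore

$$\|N_{k+1}\|_F^2=\|N_k\|_F^2-\|q_k-A_{k+1}^Tu_k\|^2+\|p_k-A_{k+1}^Tu_k\|^2 .$$

Summation gives (3.3), because $N_1=0$. ∎

Note that no term involving $E_k$ accumulates in (3.2) or (3.3).

We next consider runs for which there are constants $\eta,\Gamma>0$ such that

$$s_k^Tz_k\ge\eta\|s_k\|^2,\qquad \|z_k\|\le\Gamma\|s_k\|\qquad\text{for all }k. \tag{3.4}$$

Set

$$Q=a+\Gamma/\sqrt\eta,\qquad \kappa=2Q(1+wQ)/\sqrt\eta,\qquad \beta=2Q/(e\kappa^4),$$

and let $b_j=\|M_j^\#s_j\|/\|s_j\|$. Since $q_j^Ts_j=\|M_j^\#s_j\|$, we have $b_j\le\|q_j\|$. We call the index $j$ *good* if $b_j\ge\beta$ and $\|q_j\|\le4Q$. The counting argument in the next proof follows [4].

**Lemma 2.** *Suppose that (A1), (A2) and (3.4) hold. Then, for every $k$, we have $\|M_k\|\le2Q\sqrt k$, and at least $k/2$ of the indices $1,\dots,k$ are good.*

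**Proof.** Since $\|p_j\|\le\Gamma/\sqrt\eta$, the right side of (3.3) is at most $kQ^2$. Hence

$$\|N_{k+1}\|_F\le Q\sqrt k,\qquad \sum_{j=1}^k\|q_j\|^2\le k(Q+a)^2\le4kQ^2. \tag{3.5}$$

The first inequality gives the bound for $M_k$. The second shows that at most $k/4$ indices have $\|q_j\|>4Q$, and that $\sum_{j\le k}b_j\le2Qk$.

The operator $WN_{k+1}$ has rank at most $k$. By (3.1), (3.2), (3.5) and the inequality of the means,

$$\prod_{j=1}^k\frac{\sqrt\eta}{b_j}\le\det(I+WN_{k+1})\le\Big(1+\frac{\|WN_{k+1}\|_F}{\sqrt k}\Big)^k\le(1+wQ)^k. \tag{3.6}$$

Consequently the nonnegative numbers

$$\omega_j=\frac{b_j}{2Q}-1-\log\frac{b_j}{2Q}$$

satisfy $\sum_{j\le k}\omega_j\le k\log\kappa$. At most $k/4$ of them exceed $4\log\kappa$. For the others, $-\log(b_j/2Q)\le1+4\log\kappa$, which means that $b_j\ge\beta$. ∎

Both line searches have the following property, for a suitable constant $\Lambda'$:

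$$F_k-F_{k+1}\ge c_1|g_k^Ts_k|,\qquad\text{and}\qquad \alpha_k=1\ \text{ or }\ |g_k^Ts_k|\le\Lambda'\|s_k\|^2. \tag{3.7}$$

For (LS2) this follows from $(1-c_2)|g_k^Ts_k|\le s_k^Ty_k\le\Lambda\|s_k\|^2$. For (LS1) with $\alpha_k<1$, the step $2s_k$ was rejected. There is then a smallest $\theta\in(0,2)$ for which the step $\theta s_k$ gives equality in (2.3). The segment from $x_k$ to $x_k+\theta s_k$ lies in $\Omega$, so (A1) yields

$$(1-c_1)|g_k^Ts_k|\le\Lambda\|s_k\|^2+4c_0\|s_k\|^3 .$$

Since $c_0\|s_k\|^3\le F_1$, we have $c_0\|s_k\|\le c_0^{2/3}F_1^{1/3}$, and (3.7) follows.

We shall also require, for some $c_4>0$, that

$$F_k-F_{k+1}\ge c_4\min(1,\|s_k\|^3)\qquad\text{for all }k. \tag{3.8}$$

**Theorem 3.** *Suppose that (A1), (A2), (3.4) and (3.8) hold. Then*

$$\min_{1\le j\le k}\|g_j\|\le C/\sqrt k\qquad\text{for all }k. \tag{3.9}$$

*Suppose in addition that there are constants $\bar F\ge0$ and $\nu>0$ with $0\le F_k-\bar F\le\nu\|g_k\|^2$ for all $k$. Then*

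$$F_{k+1}-\bar F\le Cr^k(F_1-\bar F)\qquad\text{for all }k. \tag{3.10}$$

**Proof.** We first show that every good index $j\le k$ satisfies

$$F_j-F_{j+1}\ge c\min\big(\|g_j\|^2,\ \|g_j\|/\sqrt k\big). \tag{3.11}$$

Put $t=\|s_j\|$ and omit the index $j$. If $\ell t>\beta/2$, then (3.11) follows from (3.8), because $\|g\|\le a\sqrt{2F_1}$.

Suppose that $\ell t\le\beta/2$. Then $\|Ms\|\ge\beta t-\ell t^2\ge\beta t/2$, and hence

$$|g^Ts|=\|Ms\|^2/\alpha\ge\beta^2t^2/(4\alpha). \tag{3.12}$$

By (3.7), this implies $\alpha\ge\min(1,\beta^2/4\Lambda')$. Moreover,

$$-\alpha g=M^TMs=\|M^\#s\|\,q-E^TM^\#s-M^TEs .$$

Here $\|M^\#s\|\le4Qt$, $\|q\|\le4Q$, $\|E\|\le\min(2Q,\ell t)$ and $\|M\|\le2Q\sqrt k$. Thus

$$\alpha\|g\|\le24Q^2t+2Q\ell\sqrt k\,t^2 .$$

One of the two terms on the right is at least $\alpha\|g\|/2$. Therefore

$$\frac{t^2}{\alpha}\ge\min\Big(\frac{\alpha\|g\|^2}{(48Q^2)^2},\ \frac{\|g\|}{4Q\ell\sqrt k}\Big).$$

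Together with (3.7), (3.12) and the lower bound for $\alpha$, this proves (3.11).

Let $\varepsilon=\min_{j\le k}\|g_j\|$. Summing (3.11) over the good indices gives $c\min(k\varepsilon^2,\sqrt k\,\varepsilon)\le2F_1$. This proves (3.9).

For (3.10), put $\Delta_j=F_j-\bar F$. By (3.11), every good index $j\le k$ satisfies at least one of

$$\Delta_{j+1}\le(1-c)\Delta_j,\qquad \Delta_j-\Delta_{j+1}\ge c(\Delta_j/k)^{1/2},$$

where we may take $c<1$. The second inequality implies $\sqrt{\Delta_j}-\sqrt{\Delta_{j+1}}\ge c/(2\sqrt k)$, so it holds for at most $C\sqrt k$ indices. Hence $\Delta_{k+1}\le(1-c)^{k/2-C\sqrt k}\Delta_1$, which gives (3.10). ∎

**Theorem 4.** *Suppose that (A1), (A2) and (A3) hold. Then the FACNLS algorithm, with (Z1) or (Z2) and with (LS1) or (LS2), is well defined. It converges to the unique minimum point $x^*$ of $F$, and*

$$\|x_k-x^*\|\le Cr^k\|x_1-x^*\|\qquad\text{for all }k .$$

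**Proof.** By (A1) and (A3),

$$s_k^Ty_k\ge\mu\|s_k\|^2,\qquad \|y_k\|\le\Lambda\|s_k\|,\qquad \|\tilde z_k\|\le(a^2+\ell\sqrt{2F_1})\|s_k\| .$$

Thus (3.4) holds for both secant vectors, and Lemma 1 applies. From $F_k\ge F_{k+1}\ge F_k+g_k^Ts_k+\mu\|s_k\|^2/2$ we obtain $|g_k^Ts_k|\ge\mu\|s_k\|^2/2$. Hence (3.7) implies (3.8). Finally, for $x\in\Omega$,

$$\tfrac\mu2\|x-x^*\|^2\le F(x)-F(x^*)\le\min\Big(\tfrac\Lambda2\|x-x^*\|^2,\ \tfrac1{2\mu}\|\nabla F(x)\|^2\Big). \tag{3.13}$$

The assertion now follows from (3.10) with $\bar F=F(x^*)$. ∎

**Remark.** In finite dimensions a small weight $\delta=1/w$ costs little. If $\dim\mathcal X=n$, then $WN_{k+1}$ has rank at most $n$, so the determinant in (3.6) is at most $(1+wQ\sqrt{k/n})^n$. Since $wQ\ge1$, this is at most $e^k$ when $k\ge2n\log(1+wQ)$. For such $k$, the bounds (3.9) and (3.10) hold with constants independent of $w$.

## 4. q-Superlinear Convergence of FACNLS Algorithm

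Let $e_k=x_k-x^*$ and $H=\nabla^2F(x^*)$. We add one assumption.

(A4) There are positive constants $\ell_2,\rho$ such that $\|\nabla^2F(x)-H\|\le\ell_2\|x-x^*\|$ whenever $\|x-x^*\|\le\rho$.

Define

$$S_*=H-A(x^*)^TA(x^*),\qquad \sigma_i=\sigma_i(S_*).$$

When $L_1=0$, this operator is the second order term $S(x^*)$ of (1.2).

### 4.1 Three lemmas

In this subsection we do not assume (A3). We assume (A1), (A2), (A4) and (3.4), that $x^*\in\Omega$ is stationary with $\mu I\preceq H\preceq\Lambda I$, and that

$$\|e_k\|\le Cr^k,\qquad \|z_k-Hs_k\|\le Cr^k\|s_k\|\qquad\text{for all }k. \tag{4.1}$$

The direction and the update are invariant under linear changes of variables. Passing to the variable $H^{1/2}x$ changes norms and singular values only by bounded factors. We may therefore assume in this subsection that $H=I$. Put

$$\hat s_k=s_k/\|s_k\|,\qquad \tilde s_k=s_k/(s_k^Tz_k)^{1/2},\qquad P_k=I-\hat s_k\hat s_k^T .$$

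By (A1), (3.4) and (4.1),

$$\|p_k-\hat s_k\|+\|\tilde s_k-\hat s_k\|+\|E_k\|\le Cr^k. \tag{4.2}$$

**Lemma 5.** *For all $k$, we have $cI\preceq B_k\preceq CI$.*

**Proof.** Write $\lambda(M)=\inf_{\|v\|=1}\|Mv\|$. By (2.2) and (4.2), $M_{k+1}$ differs by $O(r^k)$ from $\bar M=(I-u_ku_k^T)M_k^\#+u_k\hat s_k^T$. For every $v$,

$$\|\bar Mv\|^2=\min_{t\in\mathbb R}\|M_k^\#(P_kv+t\hat s_k)\|^2+(\hat s_k^Tv)^2 .$$

The minimum lies between $\lambda(M_k^\#)^2\|P_kv\|^2$ and $\|M_k^\#\|^2\|P_kv\|^2$. We obtain a perturbed form of Fletcher's monotonicity property [9]:

$$\|M_{k+1}\|\le\max(1,\|M_k\|)+Cr^k,\qquad \lambda(M_{k+1})\ge\min(1,\lambda(M_k))-Cr^k. \tag{4.3}$$

The first inequality proves the upper bound. The second is useful only if $\lambda(M_k)$ exceeds the sum of all later perturbations. To show that this happens, we use (A2) again.

Let $v_1$ be arbitrary, and put $v_k=\Pi_k^{-1}v_1$ and $h_k=M_kv_k$. Since $V_k^{-1}=I-\tilde s_k(p_k-q_k)^T$ and $M_{k+1}=M_k^\#V_k$, we have

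$$h_{k+1}=M_k^\#v_k=h_k+E_kv_k,\qquad v_{k+1}=(I-\tilde s_kp_k^T)v_k+\tilde s_k\,u_k^Th_{k+1}.$$

By (4.2),

$$\|h_{k+1}\|\le\|h_k\|+Cr^k\|v_k\|,\qquad \|v_{k+1}\|\le(1+Cr^k)(\|v_k\|+\|h_{k+1}\|).$$

Thus $\theta_k=\max(\|v_k\|/k,\|h_k\|)$ satisfies $\theta_{k+1}\le(1+Ckr^k)^2\theta_k$. Since $\sum kr^k<\infty$, it follows that $\|v_k\|\le Ck\|v_1\|$. But $v_1=WM_kv_k$ by (3.1), and $v_k$ ranges over all of $\mathcal X$. Therefore

$$\lambda(M_k)\ge1/(C'k) \tag{4.4}$$

for some constant $C'\ge1$.

Choose a constant $k_0$ so large that the terms $Cr^k$ in (4.3), summed over $k\ge k_0$, amount to at most $1/(2C'k_0)$. Then $\lambda(M_k)\ge1/(2C'k_0)$ for every $k$. This follows from (4.4) for $k\le k_0$, and then from (4.3) for $k>k_0$. ∎

Define $D_k=B_k^{-1}-I$.

**Lemma 6.** *For all $k$, we have $\|D_k\|\le C$ and*

$$D_{k+1}=P_kD_kP_k+O(r^k). \tag{4.5}$$

*Moreover, there are constants $\varepsilon_0,c_5>0$ with the following properties.*

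(a) *If $r^k\le\varepsilon_0$, then $|\hat s_k^Te_k|\ge c_5\|e_k\|$.*

(b) *If $\|D_k\hat s_k\|+r^k\le\varepsilon_0$, then $\alpha_k=1$ and $e_{k+1}=-D_ke_k+O(r^k\|e_k\|)$.*

**Proof.** The bound for $D_k$ follows from Lemma 5. It makes (4.5) trivial for $k$ below any fixed constant. For larger $k$, Lemma 5 and (4.2) give $(B_k^\#)^{-1}=B_k^{-1}+O(r^k)$. We then obtain (4.5) from (4.2) and the inverse BFGS formula

$$B_{k+1}^{-1}=(I-\tilde s_kp_k^T)(B_k^\#)^{-1}(I-p_k\tilde s_k^T)+\tilde s_k\tilde s_k^T .$$

Let $r^k$ be small. By (A4), $g_k=e_k+O(r^k\|e_k\|)$, and hence

$$d_k=-B_k^{-1}e_k+O(r^k\|e_k\|). \tag{4.6}$$

By Lemma 5, $-d_k^Te_k\ge c\|e_k\|^2$ and $\|d_k\|\le C\|e_k\|$. This proves (a).

For (b) we use the argument of Dennis and Moré [8]. Put $\varepsilon=\|D_k\hat s_k\|+r^k$. Then $g_k+d_k=B_kD_kd_k=O(\varepsilon\|d_k\|)$, and $\nabla^2F=I+O(r^k)$ on the segment from $x_k$ to $x_k+d_k$. Hence

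$$g_k^Td_k=-(1+O(\varepsilon))\|d_k\|^2,\qquad F(x_k+d_k)-F_k=-(\tfrac12+O(\varepsilon))\|d_k\|^2 .$$

Both $\nabla F(x_k+d_k)^Td_k$ and the cubic term in (2.3) are $O(\varepsilon\|d_k\|^2)$. Since $c_1<1/2$, either line search takes $\alpha_k=1$ when $\varepsilon_0$ is small enough. The formula for $e_{k+1}$ then follows from (4.6). ∎

The proof of the next lemma starts by splitting $D_k$ into a part of finite rank and a small part, as in the local Hilbert space theory [10, 18]. It then uses the following fact. After a slow unit step, the new error lies mainly in the spectral subspace where $D_k$ is large, and so the next update removes a definite amount of that part.

**Lemma 7.** *There are constants $\tau_0\in(0,1)$ and $C_*$ such that, for $0<\tau\le\tau_0$, the number of indices $j$ with*

$$\alpha_j\ne1\qquad\text{or}\qquad\|e_{j+1}\|>C_*\tau\|e_j\| \tag{4.7}$$

*is at most $C\,\mathcal N(\tau)$, where $\mathcal N(\tau)=\sum_i\log^+(\sigma_i/\tau)+\log^2(2/\tau)$.*

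**Proof.** We may assume that $\mathcal N(\tau)<\infty$. Let $i_0$ be the number of indices $i$ with $\sigma_i>3\tau$, so that $i_0\le\mathcal N(\tau)$. Let $j_0$ be the first index with $r^{j_0}\le\tau$, so that $j_0\le C\log(2/\tau)$.

*Step 1: reduction to finite rank.* We have $M_{j_0}=A_{j_0}+N_{j_0}$, where $A_{j_0}=A(x^*)+O(\tau)$ and $\operatorname{rank}N_{j_0}<j_0$. Hence

$$I-B_{j_0}=S_*+R+O(\tau),\qquad \operatorname{rank}R\le2j_0 .$$

Since $D_{j_0}=B_{j_0}^{-1}(I-B_{j_0})$, Lemma 5 gives

$$\sigma_{i+2j_0}(D_{j_0})\le C(\sigma_i+\tau)\qquad(i\ge1).$$

Taking $i=i_0+1$, we see that $D_{j_0}$ is within $C\tau$ of an operator of rank at most $i_0+2j_0$. Let $K_{j_0}$ be the self-adjoint part of that operator. It is also within $C\tau$ of $D_{j_0}$, and its rank is at most $2(i_0+2j_0)$.

For $j\ge j_0$, define

$$K_{j+1}=P_jK_jP_j,\qquad \Phi_j=\log\det(I+\tau^{-2}K_j^2)=\sum_i\log\big(1+\sigma_i(K_j)^2/\tau^2\big).$$

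The sequence $\Phi_j$ is nonnegative and nonincreasing. By (4.5),

$$\|D_j-K_j\|\le C\tau\qquad(j\ge j_0). \tag{4.8}$$

The first $2j_0$ singular values of $K_{j_0}$ are at most $C$. The next $i_0$ are at most $C\sigma_1,\dots,C\sigma_{i_0}$. At most $i_0+2j_0$ further ones are nonzero, and these are at most $C\tau$. Therefore

$$\Phi_{j_0}\le Cj_0\log(2/\tau)+C\sum_{i\le i_0}\log(\sigma_i/\tau)+C(i_0+2j_0)\le C\,\mathcal N(\tau). \tag{4.9}$$

*Step 2: decrease over two iterations.* Fix $j\ge j_0$, and put

$$K=K_j,\qquad \Theta=K^2(\tau^2I+K^2)^{-1},\qquad T=P_jP_{j+1},\qquad v'=P_j\hat s_{j+1}.$$

Then $K_{j+2}=T^TKT$ and $TT^T=I-\hat s_j\hat s_j^T-v'v'^T$. Let $v$ be either $\hat s_j$ or $\hat s_{j+1}$. In both cases $v$ is a combination of $\hat s_j$ and $v'$ with coefficients of modulus at most one. Hence $vv^T\preceq2(\hat s_j\hat s_j^T+v'v'^T)$, and so

$$KTT^TK\preceq K^2-\tfrac12(Kv)(Kv)^T .$$

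The singular values of $K_{j+2}$ do not exceed those of $KT$. The determinant formula for a rank one change now gives

$$\Phi_{j+2}\le\Phi_j+\log\big(1-\tfrac12v^T\Theta v\big)\le\Phi_j-\tfrac12v^T\Theta v. \tag{4.10}$$

*Step 3: the indices that satisfy (4.7).* Let $j\ge j_0$ be such an index. We show that $v^T\Theta v\ge c$ for one of the two choices of $v$. Take $\tau_0\le\varepsilon_0$.

Suppose first that $\|D_j\hat s_j\|+r^j>\varepsilon_0$. If $\tau_0$ is small enough, (4.8) gives $\|K\hat s_j\|\ge\varepsilon_0/2$. Since $\|K\|\le C$,

$$\hat s_j^T\Theta\hat s_j\ge\frac{\|K\hat s_j\|^2}{\tau^2+\|K\|^2}\ge c .$$

Otherwise Lemma 6(b) applies. Then $\alpha_j=1$, so the second alternative in (4.7) holds. By (4.8), $e_{j+1}=-Ke_j+O(\tau\|e_j\|)$. Since $\|(I-\Theta)^{1/2}K\|\le\tau$, we obtain

$$\|(I-\Theta)^{1/2}e_{j+1}\|\le C\tau\|e_j\|\le(C/C_*)\|e_{j+1}\|,$$

where $C$ does not depend on $C_*$. Writing $I=\Theta+(I-\Theta)$ and using Lemma 6(a), we find

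$$c_5\|e_{j+1}\|\le|\hat s_{j+1}^Te_{j+1}|\le\big(\|\Theta^{1/2}\hat s_{j+1}\|+C/C_*\big)\|e_{j+1}\| .$$

The choice $C_*\ge2C/c_5$ gives $\hat s_{j+1}^T\Theta\hat s_{j+1}\ge c_5^2/4$.

By (4.10), every index $j\ge j_0$ that satisfies (4.7) therefore has $\Phi_j-\Phi_{j+2}\ge c$. The sum of all these differences is at most $2\Phi_{j_0}$. Hence at most $j_0+2\Phi_{j_0}/c$ indices satisfy (4.7), and (4.9) completes the proof. ∎

### 4.2 The main theorem

**Theorem 8.** *Suppose that (A1)–(A4) hold, and apply the FACNLS algorithm with (Z1) or (Z2) and with (LS1) or (LS2).*

(i) *For every $\tau\in(0,1]$, the number of indices $k$ with $\alpha_k\ne1$ or $\|x_{k+1}-x^*\|>\tau\|x_k-x^*\|$ is at most*

$$C\sum_i\log^+\frac{C\sigma_i}{\tau}+C\log^2\frac2\tau .$$

(ii) *If $S_*$ is compact, and in particular if $\mathcal X$ has finite dimension, then $\alpha_k=1$ for all large $k$, and $x_k$ converges q-superlinearly to $x^*$.*

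(iii) *Suppose that $\sigma_i\le\bar\sigma\,i^{-\gamma}$ for all $i$, where $\gamma>0$. Then*

$$\|x_{k+1}-x^*\|\le C^k(k!)^{-\gamma}\|x_1-x^*\|\qquad\text{for all }k, \tag{4.11}$$

*where $C$ now depends also on $\bar\sigma$ and $\gamma$. With (LS1), the first $k$ iterations use at most $k+C$ evaluations of $f$ and at most $k+1$ evaluations of $J$.*

**Proof.** Theorem 4 and its proof give (3.4) and the first part of (4.1). Since $x^*$ is an interior point of $\Omega$, we have $\mu I\preceq H\preceq\Lambda I$. Next,

$$\|y_k-Hs_k\|\le C\max(\|e_k\|,\|e_{k+1}\|)\,\|s_k\| .$$

This follows from (A4) if the maximum is at most $\rho$, and from (A1) otherwise. Also,

$$\tilde z_k-y_k=E_k^TJ_{k+1}s_k+J_k^T\big(J_{k+1}s_k-(f_{k+1}-f_k)\big),$$

and this vector has norm at most $\frac32a\ell\|s_k\|^2$. Thus (4.1) holds for both secant vectors.

Assertion (i) is Lemma 7, applied with $\tau/C$ in place of $\tau$ for a sufficiently large constant $C$. If $S_*$ is compact, the bound in (i) is finite for every $\tau$. This proves (ii).

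For (iii), put $t_0=(C\bar\sigma/\tau)^{1/\gamma}$. Then

$$\sum_i\log^+(C\sigma_i/\tau)\le\gamma\int_0^{t_0}\log(t_0/t)\,dt=\gamma t_0 .$$

By (i), at most $C\tau^{-1/\gamma}$ of the ratios $\|e_{j+1}\|/\|e_j\|$ exceed $\tau$, for every $\tau\le1$. By (3.13) and the monotonicity of $F_k$, no ratio exceeds $(\Lambda/\mu)^{1/2}$. Hence the $i$-th largest of the first $k$ ratios is at most $Ci^{-\gamma}$. Their product gives (4.11).

Finally, (i) with $\tau=1$ shows that $\alpha_k\ne1$ for at most $C$ indices. At such an index, (3.7) and Lemma 5 give $\alpha_k=s_k^TB_ks_k/|g_k^Ts_k|\ge c$. Each of these searches therefore needs at most $C$ trials. ∎

In situation (i) of Section 2.2, Theorem 8 concerns the algorithm with its customary initial value $L_1=0$. Its bounds are uniform over any family of discretizations for which the assumptions and the decay of $\sigma_i$ hold uniformly. In situation (ii), it gives global and q-superlinear convergence for every finite-dimensional problem that satisfies (A1), (A3) and (A4). There $S_*=S(x^*)-\delta^2I$, so the superlinear bound may depend on $n$, although the linear bound of Theorem 4 does not.

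### 4.3 Nonconvex problems

Even the ordinary BFGS method can fail on nonconvex functions [5]. We therefore use a secant vector of the type introduced by Li and Fukushima [13]:

$$z_k=y_k+\max\big(0,\ \eta_k-s_k^Ty_k/\|s_k\|^2\big)s_k,\qquad \eta_k>0. \tag{4.12}$$

**Theorem 9.** *Suppose that (A1) and (A2) hold. Apply the FACNLS algorithm with (4.12) and with (LS1), where $c_0>0$. Then the algorithm is well defined, and the following statements hold for every $\eta>0$.*

(i) *If $\eta_k=\eta$, then $\min_{j\le k}\|g_j\|\le C/\sqrt k$ for all $k$.*

(ii) *If $\eta_k=\eta\min(1,\|g_k\|)$, then $\liminf\|g_k\|=0$. Suppose in addition that $x_k$ converges to a point $x^*$ at which (A4) holds, $H\succeq\mu I$ for some $\mu>0$, and $S_*$ is compact. Then the convergence is q-superlinear.*

**Proof.** We have $s_k^Tz_k\ge\eta_k\|s_k\|^2$ and $\|z_k\|\le(2\Lambda+\eta)\|s_k\|$. Condition (3.8) holds with $c_4=c_0$. Thus Lemma 1 applies, and (i) follows from Theorem 3.

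In case (ii), a positive lower bound for $\|g_k\|$ would imply (3.4), and this would contradict (3.9). Hence $\liminf\|g_k\|=0$.

Under the additional hypotheses, $x^*$ is stationary and $\eta_k\to0$. Since $F$ is uniformly convex near $x^*$, we have $z_k=y_k$ for all large $k$. Thus (3.4) and the inequality $F_k-F(x^*)\le\nu\|g_k\|^2$ hold for all large $k$. They hold for all $k$ if the constants are allowed to depend on the run. Now (3.10) and (A4) give (4.1), and Lemma 7 yields q-superlinear convergence. ∎

## 5. Lower Bounds

We now compare Theorem 8 with what other methods can achieve. The construction adapts the classical tridiagonal example and resisting oracle [15]. A deterministic method chooses each evaluation point as a function of the information obtained at the earlier ones. In this section $x_1=0,x_2,x_3,\dots$ denote all its evaluation points, including trial points.

**Theorem 10.** *Let $\mathcal X$ be the space of square summable sequences. In both statements below, the problem is of type (i) in Section 2.2 with $\delta=1$, and it satisfies (A1)–(A4) with $L_1=0$, $F_1=1$ and absolute constants.*

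(i) *Let $\gamma>0$. For every deterministic method that evaluates $f$ and $J$, there is a problem with $\sigma_i\le4i^{-\gamma}$ on which*

$$\|x_{k+1}-x^*\|\ge\tfrac12\,3^{-k}(k!)^{-\gamma}\qquad\text{for all }k .$$

(ii) *For every deterministic method that evaluates $f$ and $J$ at $x_1$, and afterwards only $F$ and $\nabla F$, there is a problem with $S_*=0$ on which*

$$\|x_{k+1}-x^*\|\ge\tfrac12\,3^{-k}\qquad\text{for all }k .$$

**Proof.** Let $\varphi_1,\varphi_2,\dots$ be orthonormal, and let $1\ge t_1\ge t_2\ge\dots>0$. Define an operator $R$ by

$$(Rx)_i=\sqrt{t_i}\,(\varphi_i-\varphi_{i+1})^Tx .$$

Then $\sigma_i(R)\le2\sqrt{t_i}$. For a smooth function $\psi$ with $|\psi|\le1$, set

$$f(x)=\Big(\psi(x)Rx,\ \ \big(1+(1-\psi(x)^2)\|Rx\|^2\big)^{1/2},\ \ x-\varphi_1\Big).$$

For every $\psi$ we have

$$F(x)=\tfrac12\big(1+\|Rx\|^2+\|x-\varphi_1\|^2\big).$$

Thus $F$ is quadratic, $I\preceq\nabla^2F\preceq5I$, and $\Omega$ lies in the unit ball about $\varphi_1$.

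The minimum point is $x^*=\sum\xi_i\varphi_i$, where the $\xi_i$ depend only on the $t_i$. Replacing every $\xi_i$ by $|\xi_i|$ does not increase $F$, so $\xi_i\ge0$ by uniqueness. The stationarity conditions are

$$(1+t_1)\xi_1=1+t_1\xi_2,\qquad (1+t_i+t_{i+1})\xi_{i+1}=t_i\xi_i+t_{i+1}\xi_{i+2}.$$

They give $\xi_1\ge1/2$ and $\xi_{i+1}\ge t_i\xi_i/3$.

We choose the vectors $\varphi_i$ as the method runs. Fix $\varphi_1$. When the method has selected $x_{k+1}$, take $\varphi_{k+1}$ orthogonal to $\varphi_1,\dots,\varphi_k$ and to $x_1,\dots,x_{k+1}$. Then $\varphi_i^Tx_j=0$ for $i\ge j$. Consequently $Rx_j$ and $R^TRx_j$ depend only on $x_j$ and $\varphi_1,\dots,\varphi_j$. In both cases below, these quantities determine all the information supplied at $x_j$, so the construction is consistent. It yields

$$\|x_{k+1}-x^*\|\ge\xi_{k+1}\ge\tfrac12\,3^{-k}\,t_1\cdots t_k .$$

For (i), take $t_i=i^{-\gamma}$ and $\psi=0$. Then $f(x)$ and $J(x)$ are determined by $x$, $\varphi_1$, $\|Rx\|$ and $R^TRx$. With $v=Rx^*/(1+\|Rx^*\|^2)^{1/2}$, we have $S_*=R^T(I-vv^T)R$. Hence $\sigma_i\le\sigma_i(R)^2\le4i^{-\gamma}$.

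For (ii), take $t_i=1$ and $\psi(x)=\sin\big(\pi\varphi_1^Tx/(2\xi_1)\big)$. Then $f(0)=(0,1,-\varphi_1)$ and $J(0)=(0,0,I)$, neither of which involves $R$. At $x^*$ we have $\psi=1$ and $\nabla\psi=0$. Thus $J(x^*)=(R,0,I)$, and $S_*=0$.

In both cases the first two derivatives of $f$ are bounded on $\Omega$ by absolute constants. This verifies the remaining assumptions. ∎

By part (i) and the evaluation count in Theorem 8(iii), the FACNLS algorithm with (LS1) has the optimal worst case rate for every $\gamma>0$, up to a factor $C^k$.

Part (ii) applies to the ordinary BFGS and DFP methods with a deterministic line search, even when they start from the Gauss-Newton matrix $J_1^TJ_1$. Their error decreases at best linearly in the number of evaluations, on a problem where the factorized method satisfies (4.11) for every $\gamma$.

## 6. Concluding Remarks

The rectangular factor of Takahashi and Yabe carries more information than the product $B_k$. When the Jacobian has a constant left inverse, one block of the factor evolves by right multiplication alone. This block keeps the method well defined and restores Powell's determinant argument. For uniformly convex problems it also leads to uniform bounds for $B_k$. The global superlinear rate is then controlled by the singular values of the second order term rather than by the dimension.

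Several questions are not settled here. Our proofs concern the unsized BFGS-type update, and they do not cover the sized or DFP-type updates of [19]. The constants in Section 4 are independent of the dimension, but we have not tried to make them small. Optimality is proved only for polynomial decay of the singular values. Finally, the analysis assumes exact Jacobians, and no computational experiments are reported.
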